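# The worst-case number of sensor nodes for discriminating attractors with noisy nodes in Boolean networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attractors of a Boolean network can often be told apart by watching a few sensor nodes. We ask how many sensors can be necessary for $m\ge 2$ attractors of a synchronous network when the phase is unknown, each attractor has at most $K$ noisy nodes, and discrimination is possible at all. The answer is exactly $2(2K+1)(m-1)$. We also find the exact worst case under any upper bound on the periods, and when the periods must divide prescribed integers. In each case it is $2K+1$ times the noiseless worst case. Finally, we show that for fixed $m$ and $K$ a minimum set of sensors can be found in linear time.

## 1 Introduction

A large network can rarely be measured in full, so one looks for a few *sensor nodes* that reveal what it is doing [1]. A standard model of gene regulation is the Boolean network (BN) [2], whose binary nodes are updated synchronously. Recovering the whole state of a BN is expensive: for networks of two-input AND and OR functions, a constant fraction of the nodes must be observed [3]. A more modest goal is to recognize the *attractor*, that is, the cycle of states in which the network has settled. Attractors of period one are called *singleton attractors*. Attractors serve as models of cell types, and the sensors then play the role of marker genes.

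This problem was introduced in [4]. Cheng, Tamura, Ching and Akutsu [5] showed by the Chinese remainder theorem that, without noise, two nodes suffice for two attractors. Refining a partition repeatedly then gives $2(m-1)$ nodes for $m$ attractors. For singleton attractors, $m-1$ nodes suffice by Bondy's theorem [6]. Cheng, Ching, Guo and Akutsu [7] allowed $K$ noisy nodes per attractor, so that any two attractors must differ at $d=2K+1$ or more sensors under every time shift. They expressed this condition through maximum cliques and gave algorithms for minimizing the number of sensors. Their exact algorithm enumerates sets of up to $k$ of the $n$ nodes, where $k$ is the optimum.

To our knowledge, it has not been asked how large this optimum can be. For singleton attractors one can apply Bondy's theorem $d$ times, each time to the unused nodes, and obtain $d(m-1)$. This fails for periodic attractors because their distance is not additive over nodes. Even a node with the same time series in every attractor may be indispensable, since it fixes the phase. Treating each pair of attractors separately, by a theorem of Erdős and Gallai [8], gives only the quadratic bound $dm(m-1)$.

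In this paper we determine the worst case exactly, among instances in which discrimination is possible. For unrestricted periods it is $2d(m-1)$. More generally, we give a formula for the case in which the period of each attractor divides a prescribed integer. Bounded periods are then treated as a special case. For example, the worst case is $dm$ for periods at most 5 and $d\lfloor 4m/3\rfloor$ for periods at most 29. The upper bounds hold for every inclusion-minimal set of sensors. We also give an exact algorithm whose running time is linear in the input size for fixed $m$ and $K$.

The main step extends the Erdős–Gallai theorem from one graph to all pairwise differences of $m$ edge-colored graphs. It combines a spanning tree argument in the spirit of Bondy's theorem with Edmonds' generic matrices [9] and a known exchange property of vertex covers (see Levit and Mandrescu [10]). The use of linear algebra for graphs that are critical for vertex cover goes back to Lovász [11].

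## 2 Discrimination of Attractors Whose Periods Divide Given Integers

Table 1 collects the notation. Throughout, $m\ge2$ and $d=2K+1$. The proofs work for every positive integer $d$.

**Table 1: List of notations**

| Symbol | Meaning |
|---|---|
| $V$, $n$ | set of nodes, and its size |
| $Att_1,\dots,Att_m$ | the given attractors |
| $p(i)$, $p$ | least period of $Att_i$, and $\max_i p(i)$ |
| $x_{i,v}:\mathbb Z\to\{0,1\}$ | time series of node $v$ in $Att_i$ |
| $\sigma^t$ | time shift, $(\sigma^t x)(s)=x(s+t)$ |
| $G[S]$ | subgraph of $G$ induced by $S$ |
| $\tau(G)$ | minimum size of a vertex cover of $G$ |
| $\omega(g)$ | number of distinct prime factors of $g$ |
| $[m]$ | $\{1,\dots,m\}$ |

A BN is a map $\{0,1\}^V\to\{0,1\}^V$, and its attractors are its cycles. For $i\ne j$, $t\in\mathbb Z$ and $S\subseteq V$, put
$$
W_{ij}(t)=\{v\in V: x_{i,v}\ne\sigma^t x_{j,v}\},\qquad 
Dist(i,j,S)=\min_t|W_{ij}(t)\cap S|.
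$$
This is the distance used in [7]. A set $S$ is a *discriminator* if $Dist(i,j,S)\ge d$ for all $i\ne j$. It is *minimal* if no proper subset is a discriminator. An instance is *feasible* if $V$ is a discriminator.

**Definition 1** (**MinDattNN** [7]).
**Input:** $m$ attractors, given as $p(i)\times n$ binary matrices, and an integer $K\ge0$.
**Output:** A discriminator of minimum cardinality, if one exists.

Let $P_1,\dots,P_m$ be positive integers. For a nonempty set $B\subseteq[m]$, put
$$
g_B=\gcd\{P_i:i\in B\},\qquad r_B=\min\{|B|-1,\ \omega(g_B)\}.
$$
Define
$$
\Phi(P_1,\dots,P_m)=\max_{\Pi}\sum_{B\in\Pi}\bigl(|B|-1+r_B\bigr),\tag{1}
$$
where $\Pi$ ranges over the partitions of $[m]$. Theorems 2 and 3 show that the largest optimum among feasible instances with $p(i)\mid P_i$ for all $i$ is exactly $d\,\Phi(P_1,\dots,P_m)$.

### 2.1 Upper Bound for MinDattNN

Our graphs may have loops. An edge is a set of one or two vertices, and a vertex cover is a set that meets every edge. Let $G_{ij}$ be the graph on $V$ whose edges are the sets $e$ of size one or two with $Dist(i,j,e)>0$. The set
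$$
R_{ij}(v)=\{t\in\mathbb Z: v\notin W_{ij}(t)\}
$$
is either empty or a residue class. In the latter case its modulus is the common least period of $x_{i,v}$ and $x_{j,v}$.

The first lemma is the clique lemma of [7] in complementary form.

**Lemma 1.** *A set $W\subseteq S$ is a vertex cover of $G_{ij}[S]$ if and only if $W\supseteq W_{ij}(t)\cap S$ for some $t$. Hence $Dist(i,j,S)=\tau(G_{ij}[S])$.*

**Proof:** The set $W$ is a vertex cover exactly when the sets $R_{ij}(v)$, $v\in S\setminus W$, are nonempty and intersect pairwise. By the Chinese remainder theorem for arbitrary moduli, this holds exactly when they have a common element $t$. $\Box$

**Example 1.** Let $Att_1=[1011,1111,0100,0000]$ and $Att_2=[1001,1000,0110,0111]$. The four sets $R_{12}(v)$ are the four residue classes modulo 4. Thus $G_{12}$ is the complete graph on four vertices, and the distance is 3. Without noise two nodes are needed, so there are at most two disjoint noiseless discriminators. A discriminator for $d=3$ therefore need not contain three disjoint ones for $d=1$.

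A *coloring* of a finite set assigns a color to each of its subsets of size one or two. The *difference graph* of two colorings consists of the subsets on which they disagree. For an attractor, let $c_i(e)$ be the class of the tuple $(x_{i,v})_{v\in e}$ under simultaneous time shifts. Then $G_{ij}$ is the difference graph of $c_i$ and $c_j$. The next two results hold for arbitrary colorings.

**Lemma 2.** *Let $c_i$, $i\in B$, be finitely many colorings of a finite set $S$, with difference graphs $G_{ij}$. Let $F$ be a tree with vertex set $B$. For each edge $f$ of $F$, let $W_f$ be a vertex cover of $G_f$, and put $T=\bigcup_f W_f$. Let $C$ be the set of vertices in $S\setminus T$ that belong to some minimum vertex cover of some $G_{ij}$, $i,j\in B$. Then*
$$
|C|\le\sum_{f\in F}|W_f|.
$$

**Proof:** A subset disjoint from $T$ keeps its color along every edge of $F$, so it has the same color in all the colorings. Hence $T$ is a vertex cover of every $G_{ij}$. In particular, a vertex of $C$ has no loop, and all its neighbors lie in $T$.

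Take an indeterminate $y_{u,v,a}$ for each $u\in T$, $v\in C$ and color $a$. Over the field of rational functions in these indeterminates, define $T\times C$ matrices
$$
X_i[u,v]=y_{u,v,c_i(\{u,v\})},\qquad D_{ij}=X_i-X_j .
$$
The entry $D_{ij}[u,v]$ is nonzero exactly when $\{u,v\}$ is an edge of $G_{ij}$. Different entries of $D_{ij}$ involve disjoint sets of indeterminates.

For $f\in F$, the cover $W_f$ is disjoint from $C$, so every row of $D_f$ outside $W_f$ is zero. The system
$$
D_fz=0\qquad(f\in F)
$$
therefore has at most $\sum_f|W_f|$ nontrivial equations. Suppose that $|C|$ exceeds this number. Then there is a solution $z\ne0$. Summing along the paths of $F$ gives $D_{ij}z=0$ for *all* $i,j\in B$.

Choose $v\in C$ with $z_v\ne0$. Choose $i,j$ and a minimum vertex cover $W$ of $G_{ij}$ that contains $v$. Column $v$ of $D_{ij}$ is a linear combination of the other columns, so it belongs to a minimal linearly dependent set of columns $Z\subseteq C$. For $Z'\subseteq Z$, let $N(Z')\subseteq T$ be its neighborhood in $G_{ij}$. This is also the set of rows in which some column of $Z'$ is nonzero.

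Every proper subset of $Z$ is linearly independent, so
$$
|N(Z')|\ge|Z'|\qquad(Z'\subsetneq Z).\tag{2}
$$
If also $|N(Z)|\ge|Z|$, Hall's theorem would give a matching of $Z$ into $T$. We could then specialize the indeterminates so that the matched entries of $D_{ij}$ equal 1 and all others equal 0. This would exhibit a nonzero $|Z|\times|Z|$ minor on the columns $Z$, contrary to their dependence. Thus
$$
|N(Z)|\le|Z|-1.\tag{3}
$$

Since $v\in Z\cap W$, the set $Z\setminus W$ is a proper subset of $Z$. Its neighbors lie in $W$, because $W$ is a vertex cover. By (2) and (3),
$$
|N(Z)\setminus W|\le |N(Z)|-|N(Z\setminus W)|\le|Z|-1-|Z\setminus W|=|Z\cap W|-1 .
$$
Hence $(W\setminus Z)\cup N(Z)$ is smaller than $W$. It is also a vertex cover of $G_{ij}$: edges meeting $Z$ are covered by $N(Z)$, and all other edges by $W\setminus Z$. This contradicts the choice of $W$. $\Box$

**Theorem 1.** *Let $c_1,\dots,c_m$ be colorings of a finite set $V$, with difference graphs $G_{ij}$. For $i<j$, let $d_{ij}$ be an integer with $0\le d_{ij}\le\tau(G_{ij})$. Let $S\subseteq V$ be inclusion-minimal subject to $\tau(G_{ij}[S])\ge d_{ij}$ for all $i<j$. Then*
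$$
|S|\le2(m-1)\max_{i<j}d_{ij}.
$$
*If $d_{ij}=\tau(G_{ij})$ for all $i<j$, then $|S|$ is at most twice the weight of a minimum spanning tree on $[m]$ with edge weights $d_{ij}$.*

**Proof:** Let $\Gamma$ be the graph on $[m]$ that joins $i$ and $j$ when $\tau(G_{ij}[S])=d_{ij}$. For each $v\in S$, minimality gives a pair with $\tau(G_{ij}[S\setminus\{v\}])\le d_{ij}-1$. Adding $v$ to a minimum cover of this graph gives a cover of $G_{ij}[S]$ of size at most $d_{ij}$. So $ij$ is an edge of $\Gamma$, and $v$ lies in a minimum vertex cover of $G_{ij}[S]$.

For each component $B$ of $\Gamma$, take any spanning tree $F$ of that component and minimum covers $W_f$ of $G_f[S]$. By Lemma 2, at most $|T|+|C|\le2\sum_{f\in F}d_f$ vertices lie in minimum covers of the graphs $G_{ij}[S]$ with $i,j\in B$. Summing over the components proves the first bound. Under the second hypothesis $\Gamma$ is complete, so $F$ may be taken to be a minimum spanning tree. $\Box$

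For $m=2$ this is the theorem of Erdős and Gallai [8] that a graph with $\tau\ge d$ has a subgraph on at most $2d$ vertices with $\tau\ge d$. The quantity $\tau(G_{ij})$ is also the distance used for error-correcting graph codes [12, 13]. In that language, every code with $m$ codewords and distance at least $d$ can be punctured to at most $2d(m-1)$ vertices while keeping distance at least $d$.

By Lemma 1, every minimal discriminator has at most $2d(m-1)$ nodes. Even in an infeasible instance, that many nodes suffice to preserve $\min\{d,Dist(i,j,V)\}$ for all pairs. We now take the periods into account.

**Theorem 2.** *If $p(i)\mid P_i$ for all $i$, then every minimal discriminator has at most $d\,\Phi(P_1,\dots,P_m)$ nodes.*

**Proof:** Let $S$ be a minimal discriminator. Call a triple $(i,j,t)$ with $i\ne j$ *tight* if $|W_{ij}(t)\cap S|=d$, and call $W_{ij}(t)\cap S$ its *tight set*. By minimality, the tight sets cover $S$. By Lemma 1, each is a minimum vertex cover of the corresponding $G_{ij}[S]$.

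Join $i$ and $j$ if some $(i,j,t)$ is tight. Let $B$ be a component of this graph, and let $S_B$ be the union of the tight sets with $i,j\in B$. The components partition $[m]$, so it suffices to prove
$$
|S_B|\le d\,(|B|-1+r_B).\tag{4}
$$
This is trivial for $|B|=1$, so assume $|B|\ge2$.

Take a rooted spanning tree $F$ of the component. Changing the time origin of an attractor does not change the family of tight sets. Working outwards from the root, we may therefore choose the origins so that $(i,j,0)$ is tight for every edge $ij$ of $F$. Let $T$ be the union of these $|B|-1$ tight sets, and put $C=S_B\setminus T$. Then $|T|\le d(|B|-1)$, and Lemma 2 gives
$$
|C|\le d(|B|-1).\tag{5}
$$

A node $v\in C$ has the same time series at both ends of each edge of $F$, and hence in all attractors of $B$. The least period $\pi_v$ of this series divides $g_B$. For distinct $i,j\in B$,
$$
v\in W_{ij}(t)\iff \pi_v\nmid t.\tag{6}
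$$
Write $\nu_q(t)$ for the exponent of the prime $q$ in $t$, with $\nu_q(0)=\infty$. For each prime $q\mid g_B$, choose a tight triple $(i_q,j_q,t_q)$ with $i_q,j_q\in B$ that minimizes $\nu_q(t_q)$.

Every $v\in C$ lies in the tight set of some triple $(i,j,t)$ with $i,j\in B$. By (6), some prime $q$ satisfies $\nu_q(t)<\nu_q(\pi_v)$, and this prime divides $g_B$. Then $\nu_q(t_q)<\nu_q(\pi_v)$ as well, so $v\in W_{i_qj_q}(t_q)$. Thus the chosen tight sets cover $C$, and
$$
|C|\le d\,\omega(g_B).\tag{7}
$$
By (5) and (7), $|C|\le d\,r_B$, which proves (4). $\Box$

### 2.2 Lower Bound for MinDattNN

The construction pairs a group of nodes $A_j$, which is delayed in $Att_j$, with a group of clocks $C_j$, which makes the delay visible.

**Example 2.** Consider three attractors of period 6 and four nodes that repeat the following words.

| | $A_2$ | $C_2$ | $A_3$ | $C_3$ |
|---|---|---|---|---|
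| $Att_1$ | 10 | 10 | 100 | 100 |
| $Att_2$ | 01 | 10 | 100 | 100 |
| $Att_3$ | 10 | 10 | 010 | 100 |

On these nodes, $W_{12}(0)=A_2$, $W_{12}(3)=C_2$, $W_{13}(0)=A_3$ and $W_{13}(4)=C_3$. So none of the four can be dropped. In the next proof each such node becomes $d$ cyclic shift registers.

**Theorem 3.** *For all positive integers $P_1,\dots,P_m$ and all $K\ge0$, there is a BN with exactly $m$ attractors such that $p(i)\mid P_i$ for all $i$, the instance is feasible, and a minimum discriminator has exactly $d\,\Phi(P_1,\dots,P_m)$ nodes.*

**Proof:** Let $\Pi$ attain the maximum in (1). At most one block has $r_B=0$, since merging two such blocks would increase the sum.

In each block $B$, choose a *center* and call the other members *leaves*. Mark $r_B$ of the leaves. If $r_B\ge1$, write $g_B$ as a product of pairwise coprime integers $q_j\ge2$, one for each marked leaf $j$. This is possible because $r_B\le\omega(g_B)$. Create the following disjoint groups of nodes.

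- An unmarked leaf $j$ has a group $A_j$ of $d$ nodes. They are constantly 1 in $Att_j$ and constantly 0 in every other attractor.
- A marked leaf $j\in B$ has two groups $A_j$ and $C_j$. Each consists of $d$ rings, whose nodes are numbered by the residues $\ell$ modulo $q_j$. In attractors outside $B$ these nodes are constantly 0. In attractors of $B$, node $\ell$ equals 1 exactly at the times $s\equiv\ell\pmod{q_j}$. The one exception is that in $Att_j$, node $\ell$ of a ring of $A_j$ equals 1 exactly at the times $s\equiv\ell+1\pmod{q_j}$.

There are $\Phi=\Phi(P_1,\dots,P_m)$ groups. The series are trajectories of the BN in which node $\ell$ of each ring copies node $\ell-1$ and every other node copies itself. An attractor in $B$ has period $g_B$ if $r_B\ge1$, and period 1 otherwise. So $p(i)\mid P_i$.

*Every discriminator has at least $d\Phi$ nodes.* Let $j$ be a leaf of a block with center $b$. Then $W_{bj}(0)=A_j$. If $j$ is marked, choose $t$ with $t\equiv1\pmod{q_j}$ and $t\equiv0\pmod{q_{j'}}$ for all other marked leaves $j'$ of the block. Then $W_{bj}(t)=C_j$. A discriminator must therefore contain at least $d$ nodes of every group.

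*There is a discriminator with $d\Phi$ nodes.* Take one node from each ring and all nodes outside the rings. This selects $d$ nodes from each group. If two attractors lie in different blocks, one of these blocks has a marked leaf $j$. The nodes of $C_j$ then oscillate in one attractor and are constant in the other. If two attractors lie in the same block, one of them is a leaf $j$. If $j$ is unmarked, they differ on all of $A_j$ under every shift. If $j$ is marked, they differ on all of $A_j$ under shifts divisible by $q_j$, and on all of $C_j$ under all other shifts.

In particular, the $m$ attractors are distinct. Finally, redefine the BN on all states outside these attractors by sending them to one state of $Att_1$. No other attractor remains. $\Box$

A partition with $c$ blocks contributes at most $2(m-c)$ to (1). Hence $2d(m-1)$ sensors can be necessary only when the periods have at least $m-1$ prime factors common to all of them. At the other extreme, pairwise coprime periods give $\Phi=m-1$, as for singleton attractors.

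### 2.3 Exact Algorithm for MinDattNN

Running times are measured in the word RAM model. Each set $R_{ij}(v)$ can be computed in $O(p)$ time by linear-time string matching [14]: find the least periods of the two columns and, if they agree, test whether one primitive word is a rotation of the other. This already makes the upper bound constructive.

**Proposition 1.** *For a feasible instance, a discriminator with at most $d\,\Phi(p(1),\dots,p(m))$ nodes can be found in $O(m^2np)$ time.*

**Proof:** The set $W_{ij}(t)$ depends only on $t$ modulo $\gcd(p(i),p(j))$. Start with $S=V$ and maintain the $O(m^2p)$ counters $|W_{ij}(t)\cap S|$. Examine each node once, and delete it if all counters remain at least $d$. Counters never increase, so the final set is minimal and Theorem 2 applies. $\Box$

To find a *minimum* discriminator, we use a short description of each $G_{ij}$. For $Y,Y'\subseteq V$, the *rectangle* $(Y,Y')$ is the edge set $\{\{u,v\}:u\in Y,\ v\in Y'\}$. The following lemma is proved in Appendix A.

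**Lemma 3.** *For each pair $i<j$, one can compute in $O(np)$ time a list $L_{ij}$ of at most $\lambda=1+\lceil\log_2p\rceil^2$ rectangles whose union is the edge set of $G_{ij}$.*

A *pattern of size $k$* assigns to each pair $i<j$ at most $d(2d+1)$ triples $(\alpha,\beta,(Y,Y'))$ with $\alpha,\beta\in[k]$ and $(Y,Y')\in L_{ij}$. For each pair, the edges $\{\alpha,\beta\}$ must form a graph on $[k]$ with $\tau\ge d$. A *realization* of the pattern is an injection $h:[k]\to V$ such that $h(\alpha)\in Y$ and $h(\beta)\in Y'$ for all its triples.

**Algorithm 1** Exact algorithm for **MinDattNN**

**Input:** attractors $Att_1,\dots,Att_m$, integer $K$
**Output:** a minimum discriminator, or "infeasible"

1. Compute the lists $L_{ij}$.
2. For $k=d,\dots,2d(m-1)$ and for each pattern of size $k$:
   - For each $\alpha\in[k]$, let $U_\alpha$ be the set of nodes that satisfy all membership conditions imposed on $h(\alpha)$.
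   - Use bipartite matching to look for distinct representatives of $U_1,\dots,U_k$. If they exist, return them.
3. Return "infeasible".

**Theorem 4.** *Algorithm 1 solves **MinDattNN** in $(dm)^{O(d^2m^2)}\,np$ time. For fixed $m$ and $K$, this is linear in the input size.*

**Proof:** Let $S$ be the image of a realization. For each pair $i<j$, the realization embeds a graph with $\tau\ge d$ into $G_{ij}[S]$. So $S$ is a discriminator by Lemma 1.

Conversely, let $S$ be a discriminator of size $k$, and number its nodes by $[k]$. By Theorem 1 for two colorings, each $G_{ij}[S]$ has a subgraph with $\tau\ge d$ on at most $2d$ vertices. This subgraph has at most $d(2d+1)$ edges, including loops. Choosing a rectangle of $L_{ij}$ that contains each edge gives a pattern realized by $S$. A feasible instance has its optimum between $d$ and $2d(m-1)$, so the algorithm is correct.

Put $E=d(2d+1)\binom m2$. For each $k$ there are at most $(k^2\lambda+1)^E$ assignments of triples. Testing whether one is a pattern, computing the sets $U_\alpha$ and finding the matching take $(dm)^{O(1)}(2^k+n)$ time. We have $\lambda\le4(1+\ln p)^2$, and $y^{N}\le N!\,e^y$ for $y\ge0$. Therefore
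$$
\lambda^E\le4^E(2E)!\,e\,p .
$$
Together with $k\le2d(m-1)$, this gives the stated time. The input has at least $np$ entries. $\Box$

The factor depending on $m$ and $K$ is large, so this result is of theoretical interest. It shows that the factor $n^k$ in the exact algorithm of [7] can be avoided, whatever the periods are.

## 3 Discrimination of Attractors with Bounded Periods

When all attractors obey the same restriction, (1) has a closed form. Put $\phi(m,0)=m-1$. For $r\ge1$, write $m=a(r+1)+b$ with $0\le b\le r$, and put
$$
\phi(m,r)=2m-2a-\min\{b,2\}.\tag{8}
$$

**Theorem 5.** *Let $m\ge2$, $K\ge0$ and $P\ge1$. Among feasible instances with $m$ attractors, the largest size of a minimum discriminator is*

1. *$(2K+1)\,\phi(m,\omega(P))$ if all periods equal $P$;*
2. *$(2K+1)\,\phi(m,r)$ if all periods are at most $P$, where $r\ge0$ is the largest integer such that the product of the first $r$ primes is at most $P$;*
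3. *$2(2K+1)(m-1)$ if the periods are unrestricted.*

**Proof:** We first show that
$$
\max_\Pi\sum_{B\in\Pi}\bigl(|B|-1+\min\{|B|-1,r\}\bigr)=\phi(m,r).\tag{9}
$$
This is clear for $r=0$, so let $r\ge1$. A block of size $k$ contributes $2k-\max\{2,k+1-r\}$. Call the subtracted term its *loss*. A partition with $c$ blocks has total loss at least $2c$, and also at least $m-c(r-1)$. If $c\ge a+1$, the loss is at least $2a+2$. If $c\le a$, it is at least $m-a(r-1)=2a+b$. So it is always at least $2a+\min\{b,2\}$.

To attain this value, form $a$ blocks of size $r+1$. If $b\ge2$, let the remaining elements form one more block. If $b=1$, then $a\ge1$ because $m\ge2$, and we add the remaining element to an existing block. This proves (9), with a partition whose blocks all have size at least 2.

For part 1, take $P_i=P$ for all $i$. Then $\Phi=\phi(m,\omega(P))$ by (9), and Theorem 2 gives the upper bound. For $P>1$, apply the construction of Theorem 3 to the partition just described. Every block has $r_B\ge1$, so every attractor has period exactly $P$. For $P=1$, Theorem 3 applies directly.

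For part 2, an integer at most $P$ has at most $r$ distinct prime factors. Theorem 2 with $P_i=p(i)$, together with (9), gives the upper bound. Part 1, applied to the product of the first $r$ primes, shows that it is attained.

For part 3, the upper bound follows from Theorem 1 and Lemma 1. It is attained by part 1, since $\phi(m,m-1)=2(m-1)$. $\Box$

## 4 Numerical Values of the Bounds

Table 2 evaluates Theorem 5. As a function of the period bound, the worst case can increase only at the primorials $2,6,30,210,\dots$

**Table 2: Worst-case number of sensor nodes, divided by $2K+1$**

| Period bound $P$ | $m=2$ | $3$ | $4$ | $5$ | $6$ | $10$ | $100$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 2 | 3 | 4 | 5 | 9 | 99 |
| 2–5 | 2 | 3 | 4 | 5 | 6 | 10 | 100 |
| 6–29 | 2 | 4 | 5 | 6 | 8 | 13 | 133 |
| 30–209 | 2 | 4 | 6 | 7 | 8 | 14 | 150 |
| 210–2309 | 2 | 4 | 6 | 8 | 9 | 16 | 160 |
| none | 2 | 4 | 6 | 8 | 10 | 18 | 198 |

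Table 3 compares Theorem 2 with the optima reported in [7] for four biological models with $K=1$. The bound uses only the list of periods and holds for any number of genes. In these four cases it is within a factor of three of the reported optimum.

**Table 3: The bound for the biological models in [7]**

| Model | $n$ | Periods | Optimum in [7] | Bound $3\Phi$ |
|---|---|---|---|---|
| T-cell activation | 40 | 1, 1, 1, 7 | 5 | 9 |
| Chronic lymphocytic leukemia | 90 | 4, 4, 4, 4, 4, 4 | 7 | 18 |
| Segment polarity genes | 60 | 1, 1, 1, 1, 1 | 8 | 12 |
| Epithelial cell transformation | 9 | 1, 1, 1 | 5 | 6 |

## A Proof of Lemma 3

Let $Y_*=\{v:R_{ij}(v)=\emptyset\}$. Every set of size one or two that meets $Y_*$ is an edge of $G_{ij}$. These edges, which include all loops, form the rectangle $(Y_*,V)$.

For $v\notin Y_*$, write $R_{ij}(v)=a_v+\pi_v\mathbb Z$, where $\pi_v\mid p(i)$. Two such nodes $u,v$ are adjacent exactly when
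$$
a_u\not\equiv a_v\pmod{\gcd(\pi_u,\pi_v)}.
$$
Equivalently, some prime power $Q>1$ divides both $\pi_u$ and $\pi_v$, and the remainders of $a_u$ and $a_v$ modulo $Q$ differ in some binary digit.

For each prime power $Q>1$ dividing $p(i)$, each position $0\le \ell<\lceil\log_2p\rceil$ and each $\varepsilon\in\{0,1\}$, put
$$
Y^{\varepsilon}_{Q,\ell}=\{v\notin Y_*:\ Q\mid\pi_v\text{ and binary digit }\ell\text{ of }(a_v\bmod Q)\text{ is }\varepsilon\}.
$$
The edges that avoid $Y_*$ are exactly those in the rectangles $(Y^0_{Q,\ell},Y^1_{Q,\ell})$. There are at most $\log_2p$ choices of $Q$, so there are at most $\lambda$ rectangles in total. Computing the sets $R_{ij}(v)$, factoring $p(i)$ by trial division and listing the rectangles take $O(np+n\lambda)=O(np)$ time. $\Box$
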